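# Constrained Mean-Field Linear Quadratic Control without Strict Feasibility: Iterated-Logarithm Rates and Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lagrange multipliers and duality for constrained Mean-Field Linear Quadratic problems.

First we consider a homogeneous convex quadratic terminal constraint, for which strict feasibility fails. The coefficients are constant, the weights are nonnegative and coercive in the control, and the control is unconstrained. Under an algebraic actuation condition on the drift, the error of the Lagrangian relaxation with multiplier $\lambda$ is either zero or of exact order $1/\log^{(j)}\lambda$. Here $\log^{(j)}$ is the $j$-fold logarithm, $j$ lies between $0$ and the state dimension $n$, and $j=n$ occurs. When the error is nonzero, a square-integrable multiplier exists exactly when $j=0$. One always exists after finitely many hidden linear constraints are added. For the constraint $X(T)=0$, feasibility alone gives a polynomial rate.

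We then construct a dual problem with no duality gap for feasible, strongly convex problems with convex costs, and prove the primal–dual optimality relations. This part allows random coefficients, convex control and terminal constraints, and diffusion matrices of any rank.

**Keywords:** Lagrange Multiplier, Strict Feasibility, Facial Reduction, Duality, Mean-Field Linear Quadratic Control

## Notation

- $W$: a scalar Brownian motion independent of a possibly nontrivial $\sigma$-field $\mathcal F_0$; $\mathbb F$: the augmented filtration they generate
- $\bar X=\mathbb E X$ and $\tilde X=X-\mathbb EX$
- $\|\cdot\|$: the $L^2$ norm of a random variable or process
- $P[x]=\langle Px,x\rangle$
- $\log^{(0)}\lambda=\lambda$, $\ \log^{(j+1)}\lambda=\log\log^{(j)}\lambda$, $\ \varepsilon_j=1/\log^{(j)}\lambda$, for large $\lambda$
- $\lesssim$, $\asymp$: one- and two-sided bounds with constants independent of $\lambda$, time and the control; $c,c_1,c_2$ denote such constants

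# 1 Introduction

## 1.1 Overview

Convex duality for stochastic control goes back to Bismut [5]. Li and Zheng [13] and Dela Vega and Zheng [9] related the primal and dual optimality systems under control constraints, without mean-field terms. Unconstrained Mean-Field Linear Quadratic problems are solved by Riccati equations [18, 20], and a cone-constrained problem with scalar state is studied in [12]. For expectation constraints and Fritz John conditions, see [6, 15].

Shi [16] proved two results for the mean-field problem.

- A convex quadratic terminal constraint has a Lagrange multiplier if it is strictly feasible [16, Theorem 2.3.4].
- The primal and dual problems are equivalent if the coefficients are deterministic, there are no constraints, the diffusion control matrices have full column rank, and the optimal adjoint processes satisfy range conditions [16, Theorems 4.3.4 and 4.3.5].

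That work asks what happens without strict feasibility, without the rank condition, and with control constraints.

Without strict feasibility, a quadratic constraint becomes an almost sure linear constraint. Zhang and Zhang [21] obtain multipliers for such constraints when the constraint map is onto $L^2$. For mean-field systems, reaching every terminal state requires diffusion control matrices of full row rank [3]. Ackermann, Kruse, Petrov and Popier [1] prove convergence of penalization for a terminal subspace constraint when the state has no diffusion.

Our main result, Theorem 2.4.1, treats states with diffusion and needs no surjectivity of the constraint map. Noise creates a chain of hidden terminal constraints. For constant coefficients and a directly actuated drift, we show that each link costs exactly one logarithm. The closest analogue we know is facial reduction [8], where each step halves the exponent in Sturm's error bound for matrix inequalities [17]. We know of no earlier iterated-logarithm rates for these control problems.

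## 1.2 Outline of the paper

Section 2 studies multipliers and proves the rates. Section 3 removes the rank and range conditions from the duality theorem and adds constraints. Section 4 checks sharpness on examples. The Appendix proves the rate without actuation.

# 2 Lagrange Multiplier

## 2.1 Introduction

The Lagrangian relaxation converges whether or not a multiplier exists. We record this classical fact and then determine the speed of convergence.

## 2.2 The Constrained Problem

Write $\mathcal AX=A\tilde X+\hat A\bar X$, and define $\mathcal B,\mathcal C,\mathcal D$ likewise. For $\xi\in L^2_{\mathcal F_0}(\mathbb R^n)$ and $u\in L^2_{\mathbb F}(0,T;\mathbb R^m)$, let
$$dX=(\mathcal AX+\mathcal Bu)\,dt+(\mathcal CX+\mathcal Du)\,dW,\qquad X(0)=\xi .$$
The problem is
$$\underset{u\in\mathcal U}{\textbf{minimize}}\ \ J(u)=f(X,u)+g(X(T))\qquad\textbf{subject to}\ \ H(u)=h(X(T))\le0. \tag{P}$$

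**(A1)** The coefficients are progressively measurable, $D,\hat D$ are bounded, and $|A|+|\hat A|+|B|^2+|\hat B|^2+|C|^2+|\hat C|^2$ is dominated by a deterministic integrable function.

**(A2)** $\mathcal U\subseteq L^2_{\mathbb F}$ is nonempty, closed and convex. The functionals $f:L^2_{\mathbb F}\to\mathbb R$, $g:L^2_{\mathcal F_T}\to\mathbb R$ and $h:L^2_{\mathcal F_T}\to\mathbb R^l$ are continuous. The components of $h$ are convex, and $J-\delta\|\cdot\|^2$ is convex for some $\delta>0$.

Under (A1), the usual contraction argument solves the state equation and its adjoint equation. Let $V$ be the value of (P), with $V=\infty$ if (P) is infeasible. For $\lambda\in\mathbb R^l_+$, let $u_\lambda$ minimize $J+\lambda\cdot H$ over $\mathcal U$, with value $V_\lambda$. Put $\Delta_\lambda=V-V_\lambda$.

**Lemma 2.2.1** *Under (A1) and (A2), $V=\sup_\lambda V_\lambda$. The supremum is attained if some $u\in\mathcal U$ has $H(u)<0$. If (P) is feasible, it has a unique solution $u^*$, and $\delta\|u_\lambda-u^*\|^2\le\Delta_\lambda$.*

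*Proof.* The sublevel sets of $J$ in $\mathcal U$ are weakly compact. Hence
$$V(r)=\inf\{J(u):u\in\mathcal U,\ H(u)\le r\}$$
is proper, convex and lower semicontinuous, and the infimum is attained when finite. Its conjugate at $-\lambda$ is $-V_\lambda$ for $\lambda\ge0$, and $+\infty$ otherwise. The Fenchel–Moreau theorem [10] gives $V=\sup V_\lambda$.

Under strict feasibility, $V(\cdot)$ is finite near $0$ and so has a subgradient there. Uniqueness and the last inequality follow from strong convexity. $\square$

## 2.3 Hidden Constraints

For the rest of Section 2 we assume the following.

**(A3)** The coefficients are constant, $\mathcal U$ is the whole space, and
$$J(u)=\mathbb E\int_0^T\big(O[(\tilde X,\tilde u)]+\hat O[(\bar X,\bar u)]\big)dt+\mathbb E\,G[\tilde X(T)]+\hat G[\bar X(T)],$$
$$H(u)=\mathbb E|M\tilde X(T)|^2+|\hat M\bar X(T)|^2 .$$
The weights are symmetric, $G,\hat G\succeq0$, both $O[(x,u)]$ and $\hat O[(x,u)]$ are at least $\delta|u|^2$, and $(M,\hat M)\ne0$.

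The gradient of $H$ vanishes at every feasible control. A scalar multiplier therefore exists only if the unconstrained optimum is feasible.

For $x=(x',x'')\in\mathbb R^{2n}$ and $u=(u',u'')\in\mathbb R^{2m}$, define
$$b=(Ax'+Bu',\ \hat Ax''+\hat Bu''),\qquad \sigma_1=(Cx'+Du',\ 0),\qquad \sigma_2=(\hat Cx''+\hat Du'',\ 0),$$
$$\ell=O[(x',u')]+\hat O[(x'',u'')],\qquad \mathbf G=\operatorname{diag}(G,\hat G),\qquad \mathbf M=\operatorname{diag}(M,\hat M).$$
The *lifted problem* has two independent Brownian motions and no mean-field terms:
$$dX=b(X,u)\,dt+\sum_{i=1}^2\sigma_i(X,u)\,dW_i,\qquad X(0)=(\tilde\xi,\bar\xi).\tag{2.1}$$
Its cost is $\mathbb E\int_0^T\ell\,dt+\mathbb E\,\mathbf G[X(T)]$, and its constraint is $\|\mathbf MX(T)\|^2\le0$. Set
$$\psi_P(x,u)=\ell+2\langle Px,b\rangle+\sum_iP[\sigma_i],\qquad \mathcal R(P)[x]=\min_u\psi_P(x,u).$$
By standard Riccati theory, the relaxed value with horizon $\tau$ and initial state $x$ is $P_\lambda(\tau)[x]$, where
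$$\dot P_\lambda=\mathcal R(P_\lambda),\qquad P_\lambda(0)=\mathbf G+\lambda\mathbf M^\intercal\mathbf M.$$
The proof of Lemma 2.2.1 applies to (2.1). Thus $P_\lambda(\tau)[x]$ increases to the constrained value $P_\infty(\tau)[x]\in[0,\infty]$.

**Lemma 2.3.1** *Problem (P) and the lifted problem have the same $V_\lambda$ and the same $V$.*

*Proof.* The map $\mathcal R$ preserves block-diagonal matrices. The equations for the two blocks are the two Riccati equations of the mean-field problem. Its value is the expectation of the first block at $\tilde\xi$ plus the second block at $\bar\xi$ [18, Section 3.4]. This gives equality of $V_\lambda$. Now let $\lambda\to\infty$. $\square$

Define $K_{-1}=\mathbb R^{2n}$, $K_0=\ker\mathbf M$ and, for $j\geq0$,
$$K_{j+1}=\{x\in K_j:\ \sigma_1(x,u),\sigma_2(x,u)\in K_j\text{ for some }u\}.$$
This is the controlled invariant subspace recursion [19], applied to the diffusion. The *depth* $d$ is the first $j\ge0$ with $K_{j+1}=K_j$. Let $\pi_j$ be the orthogonal projection onto $K_j^\perp$, and put $\pi=\pi_d$.

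We have $d\le n$. Indeed $K_j=K_j'\times K_j''$, where
$$K'_{j+1}=K'_j\cap C^{-1}(K'_j+\operatorname{ran}D),\qquad K''_{j+1}=K''_j\cap\hat C^{-1}(K'_j+\operatorname{ran}\hat D).$$
The first factor is constant from step $n-1$ onwards, so the second is constant from step $n$ onwards.

**Lemma 2.3.2** *For a solution of (2.1), put $\mathcal E=\|X(0)\|^2+\|u\|^2+\lambda\|\mathbf MX(T)\|^2$. For large $\lambda$,*
$$\|\pi_jX(T-\varepsilon_j)\|^2\lesssim\varepsilon_j\,\mathcal E,\qquad 0\le j\le d.\tag{2.2}$$
*In particular, $\mathbf MX(T)=0$ implies $X(T)\in K_d$.*

*Proof.* We have $\|b\|^2\lesssim\mathcal E$. For $s<t$, the identity $X(s)=\mathbb E[X(t)-\int_s^tb\,dr\mid\mathcal F_s]$ gives
$$\|\pi_jX(s)\|^2\lesssim\|\pi_jX(t)\|^2+(t-s)\mathcal E.\tag{2.3}$$
This proves (2.2) for $j=0$.

Assume (2.2) for $j$, and write $\tau=T-t$. By Itô's formula and Young's inequality,
$$\frac d{dt}\frac{\mathbb E|\pi_jX|^2}{\tau}\ge\mathbb E\Big[\frac{|\pi_jX|^2}{2\tau^2}+\sum_i\frac{|\pi_j\sigma_i|^2}{\tau}-2|b|^2\Big].$$
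Also,
$$|\pi_{j+1}x|^2\lesssim|\pi_jx|^2+\sum_i|\pi_j\sigma_i(x,u)|^2,$$
because the left quadratic form vanishes wherever the right one does. Integration therefore yields
$$\int_{\varepsilon_j}^{\varepsilon_{j+1}}\|\pi_{j+1}X(T-\tau)\|^2\,\frac{d\tau}\tau\lesssim\mathcal E.$$
Now $\log(\varepsilon_{j+1}/\varepsilon_j)\ge1/(2\varepsilon_{j+1})$. So some $\tau$ in this interval has $\|\pi_{j+1}X(T-\tau)\|^2\lesssim\varepsilon_{j+1}\mathcal E$, and (2.3) completes the induction.

If $\mathbf MX(T)=0$, then $\mathcal E$ does not depend on $\lambda$. Letting $\lambda\to\infty$ gives $\pi X(T)=0$. $\square$

The weight $1/\tau$ is the one in the reachability condition of Bank, Soner and Voß [4]. The lemma iterates a quantitative form of that condition.

Let $U_1=\{v:\sigma_1(0,v),\sigma_2(0,v)\in K_d\}$. We use two conditions.

**(A4)** For each $x\in K_d$, there is $u$ with $b(x,u),\sigma_1(x,u),\sigma_2(x,u)\in K_d$.

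**(A5)** $K_d+b(0,U_1)=\mathbb R^{2n}$.

Condition (A4) holds whenever $M$ and $\hat M$ are invertible. The actuation condition (A5) holds for all $M,\hat M$ when $B\ker D=\hat B\ker\hat D=\mathbb R^n$. Moreover, (A5) implies (A4): choose $u$ placing the diffusions in $K_d$, then correct the drift by an element of $U_1$.

Assume (A4). Using a basis adapted to the $K_j$, choose a linear map $\Theta$ such that $b(\cdot,\Theta\cdot)$ preserves $K_d$ and each $\sigma_i(\cdot,\Theta\cdot)$ maps $K_{j+1}$ into $K_j$ for every $j$. With $u=\Theta X+v$, the process $y=\pi X$ solves a closed equation in $E=K_d^\perp$:
$$dy=(A'y+B'v)\,dt+\sum_i(C_i'y+D_i'v)\,dW_i.\tag{2.4}$$
Writing $E_j=\pi K_j=K_j\cap E$, we have $C_i'E_{j+1}\subseteq E_j$.

Under (A5), $B'U_1=E$ and $D_i'U_1=0$. Hence every solution of
$$dy=a\,dt+\sum_iC_i'y\,dW_i,\qquad a\in L^2_{\mathbb F},\tag{2.5}$$
is realized by a control with $\|v\|\lesssim\|a\|+\|y\|$.

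For deterministic $X(0)=x$ and horizon $\tau\le T+1$, the standard estimates are
$$\|X(\tau)-x\|^2\lesssim\tau|x|^2+\|u\|^2,\qquad|\mathbb EX(\tau)-x|\lesssim\tau|x|+\sqrt\tau\|u\|.\tag{2.6}$$
They also hold with $v$ in place of $u$. Expanding $\mathbf G[X(\tau)]$ about $x$, we obtain
$$P_\infty(\tau)[x]\le\mathbf G[x]+c(\tau|x|^2+\|v\|^2)\quad\text{whenever $v$ gives }y(\tau)=0.\tag{2.7}$$

## 2.4 Rates without Strict Feasibility

**Theorem 2.4.1** *Assume (A3) and (A5). Then (P) is feasible for every $\xi$. Either $\Delta_\lambda=0$ for all $\lambda$, or there is $j\in\{0,\dots,d\}$ such that*
$$\Delta_\lambda\asymp\frac1{\log^{(j)}\lambda}\qquad(\lambda\to\infty),$$
*with constants depending on $\xi$. There is a proper subspace $\mathcal Z\subset\mathbb R^{2n}$ such that the second alternative holds with $j=d$ unless $(\tilde\xi,\bar\xi)\in\mathcal Z$ almost surely.*

*Proof.* By Lemma 2.3.1 we may work with the lifted problem.

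*Step 1: the constrained Riccati solution.* Let $dz=\sum C_i'z\,dW_i$ with $z(0)=\pi x$. Then $y(t)=(1-t/\tau)z(t)$ solves (2.5), ends at zero, and needs $\|v\|^2\lesssim|\pi x|^2/\tau$. So $P=P_\infty$ is finite for $\tau>0$. By continuous dependence on initial data, it solves $\dot P=\mathcal R(P)$ there.

Conversely, a feasible control has $\pi\mathbb EX(\tau)=0$. By (2.6) and Jensen's inequality,
$$|\pi x|^2\lesssim\tau^2|x|^2+\tau\|u\|^2,\qquad \mathbb E\,\mathbf G[X(\tau)]\ge\mathbf G[x]-c\tau|x|^2-\tfrac\delta2\|u\|^2.$$
Together with (2.7), this gives, for $0<\tau\le T$,
$$\mathbf G-c_2\tau I+\frac{c_1}\tau\pi\ \preceq\ P(\tau)\ \preceq\ \mathbf G+c_2\tau I+\frac{c_2}\tau\pi.\tag{2.8}$$

Put $|x|_\tau=|x|+|\pi x|/\tau$. The Cauchy–Schwarz inequality for the nonnegative form $P-\mathbf G+c_2\tau I$ gives
$$|\langle(P-\mathbf G)x,k\rangle|\lesssim\tau|x|_\tau|k|,\qquad k\in K_d.\tag{2.9}$$
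In particular, $|Pk|\lesssim|k|$ on $K_d$. It follows that $|Px|\lesssim|x|_\tau$ and $\langle\pi x,Px\rangle\ge c_1|\pi x|^2/\tau-c|\pi x||x|$. Hence
$$|x|_\tau\asymp|x|+|Px|.\tag{2.10}$$

*Step 2: the feedback.* Let $u=\Theta x+v$ minimize $\psi_P(x,\cdot)$. Write $R[v]=\ell(0,v)$ and $D_iv=\sigma_i(0,v)$. Since $\sigma_i(\cdot,\Theta\cdot)$ preserves $K_d$, we have $|\sigma_i(x,\Theta x)|_\tau\lesssim|x|_\tau$. The first-order condition then gives
$$\Big|\Big(R+\sum_iD_i^\intercal PD_i\Big)v\Big|\lesssim|x|_\tau .$$
As $R\succeq\delta I$, we get $|v|\lesssim|x|_\tau$.

Split $v=v_1+v_2$ with $v_1\in U_1$ and $v_2\perp U_1$. Then $|PD_iv_1|\lesssim|x|_\tau$ and $|v_2|^2\lesssim\sum|\pi D_iv_2|^2$. Pairing the first-order condition with $v_2$ and using (2.8) gives $|v_2|\lesssim\tau|x|_\tau$. Therefore, uniformly in $\tau$,
$$|u|+\sum_i|P\sigma_i(x,u)|\lesssim|x|+|Px|.\tag{2.11}$$

*Step 3: the terminal adjoint.* Apply this feedback on $[0,T)$ with $\tau=T-t$, and call the resulting pair $(X,u^*)$. Set $Y=PX$, $Z_i=P\sigma_i$ and
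$$\mathcal H=\tfrac12\ell+\langle Y,b\rangle+\sum_i\langle Z_i,\sigma_i\rangle.$$
The Riccati equation gives
$$dY=-\partial_x\mathcal H\,dt+\sum_iZ_i\,dW_i,\qquad\partial_u\mathcal H=0.$$
By (2.11), the drift and diffusion of $(X,Y)$ are bounded by $c(|X|+|Y|)$. Gronwall's inequality bounds $\mathbb E(|X|^2+|Y|^2)$ on $[0,T)$. So $u^*$ is square integrable and $(X,Y)$ extends to $T$.

Put $\eta_t=Y(t)-\mathbf GX(t)$ and $\eta=\eta_T$. These bounds, with (2.9) and (2.10), give
$$X(T)\in K_d,\qquad\eta\perp K_d,\qquad\|\eta-\eta_{T-\varepsilon}\|^2\lesssim\varepsilon.\tag{2.12}$$

For a control $w$, let $e$ be its state started from zero, and let $J^0(w)\asymp\|w\|^2$ be its cost. Itô's formula for $\langle Y,e\rangle$ gives
$$J(u^*+w)=J(u^*)+J^0(w)-2\mathbb E\langle\eta,e(T)\rangle.$$
By Lemma 2.3.2 the last term vanishes when $u^*+w$ is feasible, so $u^*$ is optimal. Adding the penalty and optimizing over scalar multiples of $w$, we obtain
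$$\Delta_\lambda=\sup_{w\ne0}\frac{(\mathbb E\langle\eta,e(T)\rangle)^2}{\mathcal E(w)},\qquad \mathcal E(w)=J^0(w)+\lambda\|\mathbf Me(T)\|^2.\tag{2.13}$$
If $\eta=0$, then $\Delta_\lambda=0$. Otherwise, let $j\ge0$ be the smallest index with $\eta\perp K_j$ almost surely.

*Step 4: the upper bound.* With $s=T-\varepsilon_j$,
$$\mathbb E\langle\eta,e(T)\rangle=\mathbb E\Big\langle\eta,\ \pi_je(s)+\int_s^Tb(e,w)\,dt\Big\rangle+\mathbb E\Big\langle\eta-\eta_s,\ \sum_i\int_s^T\sigma_i(e,w)\,dW_i\Big\rangle.$$
By (2.2) and (2.12), each term has absolute value at most $c\sqrt{\varepsilon_j\mathcal E(w)}$. Hence $\Delta_\lambda\lesssim\varepsilon_j$.

*Step 5: the lower bound.* The projection $\eta'$ of $\eta$ onto $K_{j-1}$ is not almost surely zero, and it takes values in $E_{j-1}$. Choose $t_0<T$ with $\zeta=\mathbb E[\eta'\mid\mathcal F_{t_0}]\ne0$.

Put $r=\max(j,1)$ and $y_{r-1}(t)=\zeta\,(t-t_0)^+/(T-t_0)$. For $k=r-2,\dots,-1$, define
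$$dy_k=-\frac{y_k}{\tau+\varepsilon_{k+1}}\,dt+\sum_iC_i'\big(y_{k+1}+\mathbb 1_{\{k=-1\}}y_{-1}\big)\,dW_i,\qquad y_k(0)=0.$$
Each level damps the noise produced by the level above it. The sum $y=\sum_ky_k$ solves (2.5), so $y=\pi e$ for a control $w$. If $j\ge1$, then $y_k\in E_k$ for every $k$, and so $\mathbf Me=\mathbf My_{-1}$.

Itô's formula, with Gronwall's inequality when $k=-1$, gives
$$\sup_t\frac{\mathbb E|y_k|^2}{\tau+\varepsilon_{k+1}}+\int_0^T\frac{\mathbb E|y_k|^2}{(\tau+\varepsilon_{k+1})^2}\,dt\ \lesssim\ I_k:=\int_0^T\frac{\mathbb E|y_{k+1}|^2}{\tau+\varepsilon_{k+1}}\,dt.$$
At the top level, $I_{r-2}\lesssim\log(1/\varepsilon_{r-1})=1/\varepsilon_r$. At each lower level,
$$I_k\lesssim I_{k+1}\int_0^T\frac{\tau+\varepsilon_{k+2}}{\tau+\varepsilon_{k+1}}\,d\tau\lesssim I_{k+1},$$
because $\varepsilon_{k+2}\log(1/\varepsilon_{k+1})=1$. Consequently
$$\|w\|^2\lesssim1/\varepsilon_r,\qquad\|y_k(T)\|^2\lesssim\varepsilon_{k+1}/\varepsilon_r\to0\quad(k\le r-2).$$
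Thus $\mathbb E\langle\eta,e(T)\rangle\to\|\zeta\|^2>0$. If $j\ge1$, then $\lambda\|\mathbf Me(T)\|^2\lesssim1/\varepsilon_j$. If $j=0$, then $\mathcal E(w)\lesssim\lambda$. In both cases $\mathcal E(w)\lesssim1/\varepsilon_j$, and (2.13) gives $\Delta_\lambda\gtrsim\varepsilon_j$.

*Step 6: the exceptional subspace.* For deterministic $X(0)=x$, define the linear map $\Gamma x=\mathbb E\eta$. The feedback is linear and deterministic, so (2.11) applies at $\mathbb EX(t)$ and gives
$$\Big|\frac d{dt}(\mathbb EX,\mathbb EY)\Big|\lesssim|(\mathbb EX,\mathbb EY)|.$$
By Gronwall's inequality backwards in time, the map $x\mapsto(\mathbb EX(T),\Gamma x)\in K_d\times K_d^\perp$ is injective. It is therefore bijective, and $\Gamma$ is onto $K_d^\perp$.

Since $K_{d-1}\ne K_d$, the subspace $\mathcal Z=\{x:\Gamma x\perp K_{d-1}\}$ is proper. For a random initial state, $\mathbb E[\eta\mid\mathcal F_0]=\Gamma X(0)$. So $\eta\perp K_{d-1}$ forces $X(0)\in\mathcal Z$ almost surely. $\square$

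We return to (P). For $K\in\{K_0,K_d\}$, call $\eta\in L^2_{\mathcal F_T}(\mathbb R^n)$ a *multiplier for $K$* if $(\tilde\eta,\bar\eta)\perp K$ and $u^*$ minimizes $J+2\mathbb E\langle\eta,X(T)\rangle$ over all controls.

**Corollary 2.4.2** *Assume (A3) and feasibility.*

1. *A multiplier for $K_0$ exists if and only if $\Delta_\lambda=O(1/\lambda)$.*
2. *The optimal state satisfies $(\tilde X^*(T),\bar X^*(T))\in K_d$. Under (A5), a multiplier for $K_d$ always exists.*
3. *Under (A5), suppose $\Delta_\lambda\not\equiv0$, and relax the constraint to $H\le r$. As $r\downarrow0$, the gain $V-V(r)$ has exact order $\sqrt r$ if $j=0$, and $1/\log^{(j)}(1/r)$ if $j\ge1$.*

*Proof.* Part 1 is the usual converse argument for Tikhonov regularization [11]. A multiplier gives $J\ge V-c\sqrt H$, hence $\Delta_\lambda\lesssim1/\lambda$.

Conversely, expanding $J+\lambda H$ about its minimizer gives $\Delta_\lambda\ge\lambda H(u_\lambda)$. If $\Delta_\lambda=O(1/\lambda)$, then
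$$\eta^\lambda=\lambda\big(M^\intercal M\tilde X_\lambda(T)+\hat M^\intercal\hat M\bar X_\lambda(T)\big)$$
is bounded in $L^2$. The control $u_\lambda$ minimizes $J+2\mathbb E\langle\eta^\lambda,X(T)\rangle$ and converges to $u^*$. Any weak limit point of $\eta^\lambda$ is therefore a multiplier.

For Part 2, replace $\mathbf M$ by $\pi$. This shrinks the feasible set, and it preserves $V$ by Lemmas 2.3.1 and 2.3.2. Hence it preserves $u^*$. The new problem has depth zero and inherits (A5), so Theorem 2.4.1 and Part 1 apply.

For Part 3, Lemma 2.2.1 gives $V-V(r)=\inf_\lambda(\Delta_\lambda+\lambda r)$. Taking $\lambda=r^{-1/2}$ gives the upper bounds. Since $\Delta_\lambda$ is nonincreasing, the lower bounds follow by splitting at $\lambda=r^{-1/2}$ if $j=0$, and at $\lambda=1/r$ if $j\ge1$. $\square$

An upper bound survives without actuation.

**Theorem 2.4.3** *Assume (A3) and (A4). There are $c,\theta>0$ such that, for every feasible $\xi$ and all large $\lambda$,*
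$$\Delta_\lambda\le c\,\|\xi\|^2\,(\log^{(d)}\lambda)^{-\theta}.$$
*In particular, if $M,\hat M$ are invertible, then $\Delta_\lambda\le c\|\xi\|^2\lambda^{-\theta}$ for arbitrary constant dynamics and every feasible $\xi$.*

*Proof.* See Appendix A. $\square$

# 3 Duality

## 3.1 Introduction

The dual in [16] is built by inverting $D^\intercal$ and $\hat D^\intercal$. We instead keep the whole dual diffusion as a control, following Bismut [5]. The method of this section is classical Fenchel duality [10]. Throughout, (A1) and (A2) hold, $f$ and $g$ are convex, and (P) is feasible.

## 3.2 The Dual Problem

Let $F(X,u)=f(X,u)$ for $u\in\mathcal U$, and $F=\infty$ otherwise. Put $g_\lambda=g+\lambda\cdot h$. Stars denote convex conjugates of functionals and $L^2$ adjoints of operators. For example,
$$\mathcal A^*Y=A^\intercal Y+\mathbb E[(\hat A-A)^\intercal Y].$$
For $\chi\in L^2_{\mathcal F_0}$ and $\alpha,\gamma\in L^2_{\mathbb F}$, all $\mathbb R^n$-valued, define
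$$dX_2=(\alpha-\mathcal A^*X_2-\mathcal C^*\gamma)\,dt+\gamma\,dW,\quad X_2(0)=\chi,\qquad\beta=\mathcal B^*X_2+\mathcal D^*\gamma.\tag{3.1}$$
The dual problem is
$$\underset{\chi,\alpha,\gamma,\ \lambda\ge0}{\textbf{minimize}}\quad J_2=\mathbb E\langle\xi,\chi\rangle+F^*(\alpha,\beta)+g_\lambda^*(-X_2(T)).\tag{D}$$

## 3.3 Primal–Dual Relations

**Theorem 3.3.1** *For each $\lambda\ge0$, the minimum of $J_2$ over $(\chi,\alpha,\gamma)$ is attained and equals $-V_\lambda$. Hence $V=-\inf J_2$, and (D) has a solution under strict feasibility. A feasible $u$ and a dual control are both optimal if and only if*
$$(\alpha,\beta)\in\partial F(X,u),\qquad-X_2(T)\in\partial g_\lambda(X(T)),\qquad\lambda\cdot H(u)=0.\tag{3.2}$$

*Proof.* With $L^2$ pairings, Itô's formula gives
$$\langle X(T),X_2(T)\rangle=\langle\xi,\chi\rangle+\langle\alpha,X\rangle+\langle\beta,u\rangle.\tag{3.3}$$
So for $u\in\mathcal U$,
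$$\begin{aligned}J(u)+\lambda\cdot H(u)+J_2={}&\big[F(X,u)+F^*(\alpha,\beta)-\langle\alpha,X\rangle-\langle\beta,u\rangle\big]\\&+\big[g_\lambda(X(T))+g_\lambda^*(-X_2(T))+\langle X(T),X_2(T)\rangle\big].\end{aligned}\tag{3.4}$$
Both brackets are nonnegative, so $J_2\ge-V_\lambda$.

The functionals $f$ and $g_\lambda$ are convex and continuous, so the subdifferential sum and chain rules apply at $u_\lambda$. They give $(\alpha,\beta_0)\in\partial f(X_\lambda,u_\lambda)$ and $\zeta\in\partial g_\lambda(X_\lambda(T))$ such that
$$\langle\alpha,X-X_\lambda\rangle+\langle\beta_0,u-u_\lambda\rangle+\langle\zeta,X(T)-X_\lambda(T)\rangle\ge0\qquad(u\in\mathcal U).$$
Solve (3.1) backwards from $X_2(T)=-\zeta$. This determines $\chi$ and $\gamma$. By (3.3), the inequality becomes $\langle\beta_0-\beta,u-u_\lambda\rangle\ge0$. Thus $(\alpha,\beta)\in\partial F(X_\lambda,u_\lambda)$, both brackets vanish, and $J_2=-V_\lambda$.

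Lemma 2.2.1 now gives the value and the attainment statement. Finally, a pair is optimal exactly when $J(u)+J_2=0$. By (3.4) and $\lambda\cdot H(u)\le0$, this is (3.2). $\square$

Section 2 supplies dual solutions when strict feasibility fails. For $K\in\{K_0,K_d\}$, let $g_K(\zeta)=g(\zeta)$ if $(\tilde\zeta,\bar\zeta)\in K$ almost surely, and $g_K(\zeta)=\infty$ otherwise. Let $(\mathrm D_K)$ be (D) with $g_K$ in place of $g_\lambda$.

**Corollary 3.3.2** *Under (A3) and (A5), both problems $(\mathrm D_K)$ have value $-V$. Problem $(\mathrm D_{K_d})$ always has a solution. Problem $(\mathrm D_{K_0})$ has one if and only if $\Delta_\lambda\equiv0$ or $j=0$.*

*Proof.* Since $g_K\ge g_\lambda$, the value is at most $-V$. Identity (3.4), with $g_K$ and $u=u^*$, gives the reverse inequality.

The same identity shows that a dual control is optimal exactly when $(\alpha,\beta)=\nabla f(X^*,u^*)$ and $-X_2(T)=\nabla g(X^*(T))+2\eta$, with $(\tilde\eta,\bar\eta)\perp K$. Apply Theorem 3.3.1 to the unconstrained problem with terminal cost $g+2\langle\eta,\cdot\rangle$. It shows that such a dual control exists exactly when $\eta$ is a multiplier for $K$. Corollary 2.4.2 finishes the proof. $\square$

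## 3.4 Constrained Controls

**Corollary 3.4.1** *Let $\mathcal U$ consist of the controls valued in a closed convex set $U$. Let $f(z)=\frac12\mathbb E\int_0^T(O[\tilde z]+\hat O[\bar z])\,dt$, where $O,\hat O$ are deterministic, bounded and uniformly positive definite. Any solution of (D) gives the primal solution by*
$$(X^*,u^*)=\operatorname{Proj}\big(O^{-1}\{(\alpha,\beta)+(O-\hat O)\mu\}\big).\tag{3.5}$$
*Here $\operatorname{Proj}$ is the projection onto $\mathbb R^n\times U$ in the $O$-norm. For almost every $t$, $\mu(t)$ is the unique vector equal to the expectation of the right side.*

*Proof.* With $z=(X^*,u^*)$, the first relation in (3.2) says that $(\alpha,\beta)-Oz+(O-\hat O)\bar z$ is normal to $\mathbb R^n\times U$ at $z$. This is (3.5) with $\mu=\bar z$.

At a fixed time, any fixed point $\mu$ yields a maximizer of $\mathbb E\big(\langle(\alpha,\beta),z\rangle-\frac12O[\tilde z]-\frac12\hat O[\bar z]\big)$ over $\mathbb R^n\times U$-valued $z$. Strong concavity gives uniqueness. $\square$

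# 4 Verification

**Example 4.1 (depth $n$ occurs).** Minimize $\mathbb E\int_0^T|u|^2dt$ subject to $\operatorname{Var}X_1(T)\le0$, where
$$dX_i=u_i\,dt+\tilde X_{i+1}\,dW\quad(i<n),\qquad dX_n=u_n\,dt+\bar X_1\,dW.$$
For deterministic $\xi$ with $\xi_1\ne0$, we have $\Delta_\lambda\asymp1/\log^{(n)}\lambda$.

*Proof.* Condition (A5) holds. We have $K_j=\{x'_1=\dots=x'_{j+1}=0\}$ for $0\le j<n$, and $K_n=\{x'=0,\ x''_1=0\}$. So $d=n$.

The map $\Gamma$ of Step 6 is block diagonal and onto $K_n^\perp$. Thus $\Gamma(0,\xi)=(0,\varphi(\xi)e_1)$ for a nonzero linear form $\varphi$. If $\xi_1=0$, then $u=0$ is feasible at zero cost, so $\eta=0$. Hence $\varphi$ is a nonzero multiple of $\xi_1$, and $(0,\xi)\notin\mathcal Z$ when $\xi_1\ne0$. $\square$

**Example 4.2 ((A4) cannot replace (A5)).** Minimize $\mathbb E\int_0^T|u|^2dt$ subject to $\mathbb E|X(T)|^2\le0$, where $\xi=e_3$ and
$$dX_1=u_1dt+u_2dW,\qquad dX_2=u_2dt+\tfrac12X_3dW,\qquad dX_3=u_3dt.$$
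The problem is feasible and has depth zero, but $\Delta_\lambda\gtrsim\lambda^{-\sqrt3/2}$. So no square-integrable multiplier exists, and Theorem 2.4.3 can fail with $\theta=1$.

*Proof.* The Riccati solution is diagonal, with $p_i(0)=\lambda$ and
$$\dot p_1=-p_1^2,\qquad\dot p_2=-\frac{p_2^2}{1+p_1},\qquad\dot p_3=\frac{p_2}4-p_3^2.$$
Hence $p_2^\infty=1/(\tau-\log(1+\tau))$, which lies between $2/\tau^2$ and $2/\tau^2+2/\tau$. With $\nu=(1+\sqrt3)/2$, the function $\nu/\tau+1$ is a supersolution for $p_3$. It bounds $p_3$ uniformly in $\lambda$, which proves feasibility.

The difference $\varrho=p_3^\infty-p_3\ge0$ satisfies
$$\dot\varrho\ge\tfrac14(p_2^\infty-p_2)-2(\nu/\tau+1)\varrho.$$
For $\tau\le\lambda^{-1/2}$ we have $p_2\le\lambda\le\tau^{-2}$. Therefore
$$\Delta_\lambda=\varrho(T)\gtrsim\int_0^{\lambda^{-1/2}}\tau^{2\nu-2}d\tau\asymp\lambda^{-\sqrt3/2}.\qquad\square$$

**Example 4.3 (the full dual diffusion is needed).** The dual of [16, Theorem 4.2.3] is (D) restricted to $\tilde\gamma\in\operatorname{ran}D$ and $\bar\gamma\in\operatorname{ran}\hat D$. The range conditions (4.23)–(4.24) of [16] say that the solution of (D) obeys this restriction. Without them, the restricted dual can have a gap.

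*Proof.* Take $dX=(u\,e_1+\langle X,e_2\rangle e_2)\,dW$ in $\mathbb R^2$, with $\xi=e_2$ and
$$J=\tfrac12\big(\|X\|^2+\|u\|^2+\|X(T)\|^2\big).$$
Then $u^*=0$ and $V=e^T-\frac12$. For $\gamma\in\mathbb Re_1$ we have $\mathcal C^*\gamma=0$, so the restricted dual is unchanged if $C=\hat C=0$. Weak duality for that problem gives $-J_2\le(T+1)/2<V$. $\square$

In particular, the inequality asserted in [16, Corollary 4.3.8] does not hold in general.

# 5 Conclusion

The duality theorem needs no rank or range condition and allows convex constraints. When strict feasibility fails as in (A3), and (A5) holds, the subspaces $K_j$ determine the possible rates and a dual problem that is always solvable.

The rates are proved only for constant coefficients, unconstrained controls and the homogeneous constraint of (A3). We have no rate when (A4) fails, and we do not determine the best exponent in Theorem 2.4.3.

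# A Proof of Theorem 2.4.3

We use two facts from [7]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. An eventually positive semialgebraic function on a half-line is asymptotic to a positive multiple of a power.

The matrix inequality below is of the type studied in [2]. The concatenation in part (a) is a Lebeau–Robbiano type argument, and [14] constructs null controls from a related schedule of feedback gains. We claim no novelty for that part.

**Lemma A.1** *For the system (2.4), there are a subspace $N\subseteq E$ and numbers $p\ge1$, $\vartheta\in(0,1]$ such that the following hold for $0<\tau\le T+1$.*

*(a) Every $y_0\in N$ can be steered to zero in time $\tau$ with $\|v\|^2\lesssim\tau^{-p}|y_0|^2$.*

*(b) Every trajectory on $[0,\tau]$ satisfies, uniformly in $\mu\ge1$ and $t\le\tau$,*
$$\mu^\vartheta\,\mathbb E\operatorname{dist}(y(t),N)^2\lesssim\sup_{t'\le\tau}\|y(t')\|^2+\|v\|^2+\mu\|y(\tau)\|^2.$$

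*Proof.* Add a free control $a$ to the drift of (2.4). For $s,\mu\ge1$, define the quadratic form
$$\Pi_{s,\mu}[y_0]=\inf_{v,a}\mathbb E\int_0^\infty e^{2st}\big(|y|^2+|v|^2+\mu|a|^2\big)dt.$$
Taking $v=0$ and $a$ a large negative multiple of $y$ gives $\Pi_{s,\mu}\preceq c_s\mu I$. The dynamic programming inequality over a short interval shows that $\Pi=\Pi_{s,\mu}$ satisfies, for all $(y,v,a)$,
$$|y|^2+|v|^2+\mu|a|^2+2s\Pi[y]+2\langle\Pi y,A'y+B'v+a\rangle+\sum_i\Pi[C_i'y+D_i'v]\ge0.$$
Every symmetric solution of this inequality is at most $\Pi_{s,\mu}$. This follows from Itô's formula, since finite cost implies $\liminf_{t\to\infty}e^{2st}\mathbb E|y(t)|^2=0$. So $\Pi_{s,\mu}$ is the largest solution, and it is semialgebraic in $(s,\mu)$.

The form $\Pi_{s,\infty}=\sup_\mu\Pi_{s,\mu}$ is finite on a subspace that decreases with $s$. This subspace equals some fixed $N$ for all $s\ge s_0$. The norm of $\Pi_{s,\infty}$ on $N$ is nondecreasing and semialgebraic, so it is at most $cs^\nu$ for some $\nu\ge1$.

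(a) Take weak limits of minimizers as $\mu\to\infty$. For $y_0\in N$ this gives a trajectory with $a=0$ and cost at most $cs^\nu|y_0|^2$. It stays in $N$, because $\mathbb E\,\Pi_{s,\mu}[y(t)]$ is bounded in $\mu$ by dynamic programming. By superposition, the same holds for random initial states in $N$.

For small $h$, take $s=h^{-2}$. The control has squared norm at most $ch^{-2\nu}\|y_0\|^2$, and at some deterministic $t\in[h/2,h]$,
$$\|y(t)\|^2\le ch^{-1-2\nu}e^{-1/h}\|y_0\|^2.$$
For $h\le h_0$, the right side is at most $2^{-2\nu-1}\|y_0\|^2$. Concatenate these controls with $h=2^{-k}\min(\tau,h_0)$, $k\ge1$. The squared norms sum to at most $c\tau^{-2\nu}|y_0|^2$, and the state reaches zero by time $\tau$.

(b) We may assume $N\ne E$. The function
$$\phi(\mu)=\min\{\Pi_{s_0,\mu}[y]+|y|^2:\operatorname{dist}(y,N)=1\}$$
is semialgebraic, nondecreasing and at least $1$. It is unbounded, since otherwise a limit of minimizers would lie outside $N$ and have finite $\Pi_{s_0,\infty}$. Hence $\phi(\mu)\gtrsim\mu^\vartheta$ for some $\vartheta\in(0,1]$. Dynamic programming gives
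$$\mathbb E\,\Pi_{s_0,\mu}[y(t)]\lesssim\|y\|^2+\|v\|^2+\mu\|y(\tau)\|^2,$$
and (b) follows. $\square$

*Proof of Theorem 2.4.3.* We work with the lifted problem.

*Step 1: the feasible subspace.* Let $S=K_d\oplus N$, and let $q$ be the orthogonal projection onto $S^\perp$. By Lemma A.1(a), each $x\in S$ is feasible for every horizon. By Lemma 2.3.2 and Lemma A.1(b) with $\mu\to\infty$, every feasible trajectory stays in $S$. It therefore satisfies, almost everywhere,
$$(X,u)\in\mathcal N:=\{(x,u):x,\ b(x,u),\ \sigma_1(x,u),\ \sigma_2(x,u)\in S\}.$$
By continuity of trajectories, $\mathcal N$ projects onto $S$. Its fibres have the form $\Theta_0x+U_0$, where $U_0$ is a subspace, $\Theta_0$ is linear and $\Theta_0x\perp U_0$.

The restriction to $\mathcal N$ is thus a standard Linear Quadratic problem on $S$, coercive in the free control. As in Step 1 of Theorem 2.4.1, $P=P_\infty|_S$ solves
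$$\dot P[x]=\min\{\psi_P(x,u):(x,u)\in\mathcal N\},\qquad x\in S,\ \tau>0.$$
By (2.7),
$$P(\tau)[x]\le\mathbf G[x]+c\tau|x|^2+c\tau^{-p}|\pi x|^2,\qquad x\in S.\tag{A.1}$$
Extend $P$ by zero on $S^\perp$.

*Step 2: pointwise multipliers.* The minimization above is a convex quadratic program with the consistent linear constraints $qb=q\sigma_1=q\sigma_2=0$. Take its multipliers of least norm. They have the form $\Lambda_ix\in S^\perp$, and we extend each $\Lambda_i$ by zero on $S^\perp$. For $x\in S$ and every $u$,
$$\psi_P(x,u)+2\langle\Lambda_0x,b\rangle+2\sum_{i=1}^2\langle\Lambda_ix,\sigma_i\rangle\ge\dot P[x].\tag{A.2}$$
The matrices $\Lambda_i$ and $\dot P$ are sums of products of $P$, fixed matrices and the inverse of a matrix bounded below by $\delta I$. By (A.1), there is therefore $r\ge p$ with
$$|P|+\sum_i|\Lambda_i|+|\dot\Lambda_0|\lesssim\tau^{-r}.$$

*Step 3: the relaxed trajectory stays near $S$.* Since $\Delta_\lambda=\mathbb E\,(P_\infty-P_\lambda)(T)[X(0)]$, it suffices to treat unit vectors $x\in S$ with uniform constants. Let $(X,u)$ solve the relaxed problem from $x$. Then $\mathcal E\lesssim1$, because $V_\lambda\le V\lesssim1$.

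Put $\rho=\varepsilon_d$ and $T'=T-\rho$. Lemma 2.3.2, followed by Lemma A.1(b) with $\mu=1/\rho$, gives
$$\|\pi X(T')\|^2\lesssim\rho,\qquad\sup_{t\le T'}\|qX(t)\|^2\lesssim\rho^\vartheta.$$
Itô's formula for $|qX|^2$ then gives $\mathbb E\int_0^{T'}\sum|q\sigma_i|^2dt\lesssim\rho^{\vartheta/2}$.

*Step 4: comparison.* For small $\kappa>0$, set
$$\Phi(t,x)=P[x]+2\langle\Lambda_0x,x\rangle,$$
with the matrices evaluated at $\tau=T'+\kappa-t$. Apply Itô's formula to $\Phi(t,X)$, and use (A.2) at $(X-qX,u)$. Every remaining term contains a factor $qX$ or $q\sigma_i$, so
$$\ell+\operatorname{drift}\Phi\ge-c\kappa^{-r}(|X|+|u|)\Big(|qX|+\sum_i|q\sigma_i|\Big).$$
Integrating and using Step 3, we get
$$\mathbb E\int_0^{T'}\ell\,dt+\mathbb E\,\Phi(T',X(T'))\ge P(T'+\kappa)[x]-c\kappa^{-r}\rho^{\vartheta/4}.$$

Since $P$ is smooth near $T$, we have $P(T'+\kappa)[x]\ge V-c(\kappa+\rho)$. By (A.1) and Step 3,
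$$\mathbb E\,\Phi(T',X(T'))\le\mathbb E\,\mathbf G[X(T')]+c\kappa+c\kappa^{-r}\rho^{\vartheta/2}.$$
Conditional Jensen's inequality gives $\mathbb E\,\mathbf G[X(T')]\le\mathbb E\,\mathbf G[X(T)]+c\sqrt\rho$. Combining these bounds,
$$V-V_\lambda\lesssim\kappa+\kappa^{-r}\rho^{\vartheta/4}.$$
Choosing $\kappa=\rho^\theta$ with $\theta=\vartheta/(4r+4)$ completes the proof. $\square$
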